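# Separating Monotone from Non-Monotone Approximation for Packing Integer Programs with Choices, Assuming LWE

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic question of algorithmic mechanism design is whether truthfulness makes optimization harder. In packing problems where each agent's only private information is its value for being served, deterministic truthfulness amounts to monotonicity. Many approximation algorithms for such problems have been replaced by monotone ones with the same guarantee, and the known general impossibility results only restrict black-box transformations.

We show that, under a standard cryptographic assumption, a monotone replacement does not always exist. Our findings are the following:

1. For every integer $m\ge2$ we construct a polynomial-time recognizable class of packing integer programs with choices, and constants $1<\alpha<\beta\le 1+3/m$ with $\beta-\alpha\ge m^{-O(1)}$. The class has a deterministic polynomial-time $\alpha$-approximation algorithm, and a polynomial-time truthful-in-expectation mechanism with the same ratio.
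2. If learning with errors (LWE) is hard for polynomial-size circuits, then no polynomial-time monotone algorithm achieves ratio $\beta$ on this class. Hence no polynomial-time deterministic or universally truthful mechanism does.

The lower bound makes no black-box restriction: the mechanism receives the whole program explicitly. The class is built for this purpose, and the gap is a small constant.

## 1 Introduction

*Algorithmic mechanism design* [23] seeks efficient algorithms whose input is reported by self-interested agents. In one of its simplest settings, each agent either wins or loses, holds one private number, and competes with the others under public packing constraints. A deterministic algorithm can then be made truthful by payments exactly when it is *monotone*, meaning that a winner who raises its bid still wins. Exact optimization is monotone. Standard approximation techniques, such as rounding a fractional solution or returning the best of several candidates, usually are not.

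Much work has therefore gone into monotone substitutes for these techniques. Azar and Gamzu [4] called for substitutes that apply to whole families of integer programs. They gave one for *packing integer programs with choices*, at the price of integrality gaps in the approximation ratio. Behind this line of work lies the question of whether any price has to be paid: can every polynomial-time approximation guarantee for such programs be matched by a polynomial-time monotone algorithm?

Chawla, Immorlica and Lucier [11] singled out the existence of such a gap for a single-parameter problem as an important open problem. Packing problems are a particularly difficult place to look for one, since a mechanism may always discard an agent whose service would violate monotonicity.

### 1.1 Our results

We answer the question negatively, assuming LWE. A packing integer program with choices has the form

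$$\max\ v\cdot(Cx)\quad\text{subject to}\quad Ax\le b,\quad Cx\le \mathbf 1,\quad x\text{ binary}.$$

Here $A,b,v$ are nonnegative, and the rows of $C$ are the indicator vectors of a partition of the variables among the agents. An agent is *served* if one of its variables equals 1. Only $v$ is private.

**Theorem 1.1.** *For every integer $m\ge 2$ there are constants $1<\alpha<\beta\le1+3/m$, with $\beta-\alpha\ge m^{-O(1)}$, and a polynomial-time recognizable class $\Pi$ of packing integer programs with choices, with 0/1 constraint matrices and arbitrary nonnegative values, such that:*

1. *$\Pi$ has a deterministic polynomial-time $\alpha$-approximation algorithm, and a polynomial-time truthful-in-expectation $\alpha$-approximation mechanism.*
2. *If LWE is hard for polynomial-size circuits, then $\Pi$ has no polynomial-time monotone $\beta$-approximation algorithm. This includes randomized algorithms that are monotone for every fixing of their coins and attain the ratio in expectation.*

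To the best of our knowledge, this is the first computational separation between approximation algorithms and deterministic or universally truthful mechanisms for welfare maximization with binary, downward-closed, single-parameter allocations. It also separates truthfulness in expectation from universal truthfulness in this setting. Some assumption is necessary, since exact optimization takes polynomial time if P = NP.

**A packing problem with hashed rounding.** The agents are arranged in small blocks. To obtain a good solution, one specifies a small lottery for every block. The constraints then dictate the outcomes of all the lotteries, up to a global shift, through a hash of their joint description. In particular, the hash closes about a $1/m$ fraction of the blocks. A probabilistically checkable proof turns this rule into packing constraints. The construction appears in Section 3.

**The approximation algorithm.** An ordinary algorithm picks the best lottery in every block and accepts the outcome. The program also has better solutions, which require a secret seed. They set the optimum at about $\alpha$ times the value of the lotteries. Whenever they are worth more than that, the algorithm can decode the seed from the bids. The details are in Section 4.

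**The lower bound.** A nearly optimal algorithm must adapt a block's lottery to the bids in that block. A change in one bid therefore changes the hash value, and with it the set of closed blocks. Monotonicity requires the bidder's own block to stay open all the same. This resembles a hat-guessing game, as in the derandomization of auctions [1]. We decide which blocks close by real linear measurements of an encoded hash value, and prove by a Fourier argument that the two requirements are incompatible. This is done in Section 5.

### 1.2 Related work

Mu'alem and Nisan [22], Azar and Gamzu [4], and Chekuri and Gamzu [12] gave ways to combine monotone algorithms. Briest, Krysta and Vöcking [9] turned pseudo-polynomial algorithms into monotone fully polynomial approximation schemes. Theorem 1.1 shows that, under LWE, lossless conversion fails for fixed ratios arbitrarily close to 1. Babaioff, Lavi and Pavlov [6] gave a general conversion whose loss is logarithmic in the ratio of the largest to the smallest value. Lossless conversions are known under weaker incentive requirements: truthfulness in expectation for algorithms that verify an integrality gap [21], and Bayesian incentive compatibility [19].

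For multi-parameter agents, gaps between algorithms and truthful mechanisms are known [24, 16], as is a gap between truthfulness in expectation and universal truthfulness [15]. Babaioff, Dobzinski and Ron [5] proved a gap in a single-crossing domain, for an objective other than welfare.

For single-parameter welfare, Chawla, Immorlica and Lucier [11] ruled out black-box transformations. Pass and Seth [25] extended this, using one-way functions, to transformations that see the feasibility constraint. Both constructions rely on constraints that are not downward closed. For downward-closed constraints, Suksompong [29] ruled out black-box transformations that preserve welfare pointwise, and Banihashem, Hajiaghayi and Lucier [7] proved a query lower bound for nearly preserving expected welfare. These results do not exclude a mechanism designed from scratch for the problem at hand.

We borrow several techniques. Hidden good allocations appear in [11, 25], and codes are used for hardness of truthfulness in [16]. Replacing random coins by a correlation-intractable hash is the Fiat–Shamir paradigm [10, 26], and combining such a hash with list decoding follows Holmgren, Lombardi and Rothblum [20]. Our conflict constraints adapt the reduction of Feige et al. [17].

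## 2 Preliminaries

This section fixes notation and states the external results that we use.

- A *problem* is a set of instances $(v,A,C,b)$ that is closed under replacing $v$ by any nonnegative rational vector. We write $\mathrm{OPT}$ for the optimal value, and $v(S)$ for the total value of a set $S$ of agents.
- An algorithm has *ratio* $\beta$ if it always outputs a feasible solution, of expected value at least $\mathrm{OPT}/\beta$.
- $\mathbb E_j$ is the uniform average over an index $j$. Matrices carry the entrywise inner product and its norm.
- A function of the security parameter $\kappa$ is *negligible* if it is $\kappa^{-\omega(1)}$.

**Definition 2.1.** A deterministic algorithm is *monotone* if a served agent remains served when its own value increases and the rest of the instance stays fixed. A randomized algorithm is monotone if this holds for every fixing of its coins.

The allocation rule of a deterministic or universally truthful mechanism is monotone [22]. An algorithm is *maximal in distributional range* if it returns a lottery of maximum expected value from a set of lotteries that depends only on $(A,C,b)$. VCG payments, computed with one more run per agent, make such an algorithm truthful in expectation [21, 15].

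Our lower bound uses LWE only through the following statement, in which adversaries are polynomial-size circuits.

**Assumption 2.2.** One-way functions exist. Moreover, there is a polynomial $\lambda(\kappa)\ge\kappa$ such that, for all polynomials $n(\kappa)$ and $S(\kappa)$, some polynomial-time samplable distribution of circuits $H:\{0,1\}^n\to\{0,1\}^\lambda$ has two properties:

- *Collision resistance.* An adversary given $H$ finds $a\ne a'$ with $H(a)=H(a')$ with negligible probability.
- *Correlation intractability.* For every sequence of circuits $f$ of size at most $S$, fixed before $H$ is drawn, an adversary given $H$ finds $a$ with $H(a)=f(a)$ with negligible probability.

**Theorem 2.3** ([26, 2, 13]). *If LWE [27] with polynomial modulus-to-noise ratio is hard for polynomial-size circuits, then Assumption 2.2 holds.*

Correlation intractability is the theorem of Peikert and Shiehian [26]; see also [20]. The size of their hash circuit grows with $S$, but its output length is bounded by a fixed polynomial. One-way and collision-resistant functions follow from [2], with arbitrary input length by [13]. Concatenating the outputs of the two hash families gives both properties.

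**Theorem 2.4** ([18]). *Given $n$ distinct points of $\mathbb F_q^2$, all polynomials of degree at most $\lambda$ whose graphs contain more than $\sqrt{\lambda n}$ of the points can be listed deterministically in time polynomial in $q$ and $\lambda$.*

The last tool is the PCP of proximity, with its soundness error reduced by a constant number of repetitions.

**Theorem 2.5** ([8, 14]). *For every constant $\delta>0$, a polynomial-time algorithm maps any Boolean circuit to a list of tests, each reading a constant number of bits from a circuit input $z$ and a proof $\pi$, such that:*

- *If the circuit accepts $z$, then a proof passing all tests can be computed in polynomial time.*
- *If $(z,\pi)$ passes more than a $\delta$ fraction of the tests, then $z$ is within relative Hamming distance $\delta$ of an accepted input.*

## 3 A Packing Problem with Hashed Rounding

We now construct $\Pi$. Fix $m\ge2$, and set

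$$B=(10m^2)^4,\qquad N=B^2,\qquad Q=N(N+B),\qquad \alpha_0=\frac m{m-1}\cdot\frac{N+B}{N}=\frac P{P'},$$

where $P=m(B+1)$ and $P'=(m-1)B$. Let $\varepsilon$ be the largest power of $1/2$ not exceeding $B^{-c}$. The absolute constant $c\ge1$ is chosen at the end of Section 5.2. Put

$$\theta=\frac{\varepsilon^3}{B+2},\qquad \alpha=(1+4\varepsilon)\alpha_0,\qquad \beta=(1+5\varepsilon)\alpha_0 .$$

Then $\beta\le(1+2/m)(1+7/B)\le1+3/m$ and $\beta-\alpha\ge\varepsilon\ge m^{-O(1)}$. All these quantities are constants. The growing parameter is the length $\lambda$ of a *seed* $\sigma\in\{0,1\}^\lambda$.

### 3.1 Codes and closed blocks

We use a Reed–Solomon code concatenated with a Hadamard code, as in [28]. We include a proof of the form we need.

**Lemma 3.1.** *Fix an integer $M\ge2$ and a rational $\delta\in(0,1)$. There is a polynomial-time map $\Gamma:\{0,1\}^\lambda\to\mathbb Z_M^k$, where $k\ge\lambda$ is divisible by a power of two exceeding $1/\delta$, such that:*

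*(a) The codewords of distinct seeds agree on a fraction of positions that lies in $[1/M,\,1/M+\delta]$.*

*(b) Given mean-zero functions $\varphi_1,\dots,\varphi_k:\mathbb Z_M\to\mathbb Q$ with $\mathbb E_{i,z}\,\varphi_i(z)^2\le1$, one can list in deterministic polynomial time all $\sigma$ with $|\mathbb E_i\,\varphi_i(\Gamma(\sigma)_i)|\ge\delta$.*

*Proof.* Let $q=2^e$ be the least power of two exceeding $64M^3\lambda/\delta^6$, and identify $\mathbb F_q$ with $\{0,1\}^e$. Let $p_\sigma$ be the polynomial whose coefficients are the bits of $\sigma$. The positions are the pairs $(\xi,\rho)\in\mathbb F_q\times\mathbb Z_M^e$, and the symbol at $(\xi,\rho)$ is $\langle\rho,p_\sigma(\xi)\rangle \bmod M$.

For distinct $y,y'\in\{0,1\}^e$, the vector $y-y'$ has an entry $\pm1$, so $\langle\rho,y-y'\rangle$ is uniform modulo $M$. Distinct polynomials agree at fewer than $\lambda\le\delta q$ points. This proves (a).

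For (b), put $\gamma(\xi,y)=\mathbb E_\rho\,\varphi_{\xi,\rho}(\langle\rho,y\rangle)$. Under the uniform measure on $(\rho,z)$, this is the inner product of $\varphi_{\xi,\rho}(z)$ with $M\cdot\mathbf 1[z=\langle\rho,y\rangle]-1$. The latter functions are orthogonal for distinct $y$ and have squared norm $M-1$. Bessel's inequality gives $\sum_{\xi,y}\gamma(\xi,y)^2\le Mq$.

Hence at most $4Mq/\delta^2$ points have $|\gamma(\xi,y)|\ge\delta/2$. Suppose that $\sigma$ has to be listed, and that the graph of $p_\sigma$ contains $t$ of these points. Cauchy–Schwarz gives $\delta q/2\le\sqrt{tMq}$, so

$$t\ge\frac{\delta^2q}{4M}>\sqrt{\frac{4\lambda Mq}{\delta^2}}.$$

Theorem 2.4 therefore finds $p_\sigma$. ∎

From now on, $\Gamma$ is this code with $M=Q$ and $\delta=\theta$, and $k$ is its length. We also use the code with $M=2$ and $\delta=\theta$, whose length $k_0$ is a perfect square. We write its codewords as unit vectors $u(\sigma)\in\{\pm k_0^{-1/2}\}^{k_0}$.

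Let $\mathcal G$ be a multiset of $m\times k_0$ sign matrices whose entries are $r$-wise independent and uniform, for a sufficiently large constant $r\ge4$. Such a multiset can be constructed in polynomial time [3]. A *block* is a pair $j=(g,i)\in\mathcal G\times[k]$. We write $g_j$ for its matrix and $d$ for the number of blocks. Note that $\varepsilon d$ and $\varepsilon^2d$ are integers.

Given a seed $\sigma$ and an index $s\in[m]$, block $j$ is *closed* if $s$ is the first position of a minimum entry of the vector $g_ju(\sigma)\in\mathbb R^m$. Otherwise it is *open*. For each $\sigma$, a block is closed for exactly one $s$, and this $s$ depends on $j$ only through $g_j$. Define

$$U(\sigma,s)=\left(e_s-\tfrac1m\mathbf 1\right)u(\sigma)^{\mathsf T},\qquad y_j=\langle g_j,U(\sigma,s)\rangle .$$

Thus $y_j$ is the $s$-th entry of $g_ju(\sigma)$ minus the average entry.

**Lemma 3.2.** *If $r$ and $\lambda$ exceed a suitable constant, then the following hold for all $\sigma$ and $s$.*

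*(a) Every matrix $w$ satisfies $\mathbb E_j\langle g_j,w\rangle=0$, $\ \mathbb E_j\langle g_j,w\rangle^2=\|w\|^2$, and $\mathbb E_j\langle g_j,w\rangle^4\le3\|w\|^4$.*

*(b) $\|U(\sigma,s)\|\le1$, and $|\langle U(\sigma,s),U(\sigma',s')\rangle|\le2\theta$ whenever $\sigma'\ne\sigma$.*

*(c) The fraction of closed blocks is within $\theta$ of $1/m$, and $y_j\le0$ for every closed block.*

*(d) Every set $Z$ of $\zeta d$ blocks, with $\zeta\ge\theta$, satisfies $\mathbb E_j[\mathbf 1_Z(j)\,|y_j|]\ge(\zeta-\theta)^2/4$.*

*Proof.* Part (a) follows by expanding the powers and using 4-wise independence. Part (b) follows from Lemma 3.1(a). A minimum is at most an average, so $y_j\le0$ on closed blocks.

For random $j$, the mixed moments of $g_ju(\sigma)$ up to order $r$ equal those of $m$ independent normalized sums of $k_0$ independent signs. By the method of moments, $g_ju(\sigma)$ converges in distribution to a standard Gaussian vector along every sequence with $r,k_0\to\infty$. The convergence is therefore uniform over $\sigma$ and over the choice of $\mathcal G$.

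In the limit, a block is closed with probability $1/m$, and $y_j$ is a centered Gaussian of variance $1-1/m\ge1/2$, whose density is below 1. This gives (c). Since distribution functions converge uniformly to a continuous limit, it also gives $\Pr_j[|y_j|\le t]\le2t+\theta$ for all $t\ge0$. The expectation in (d) is then at least

$$\int_0^\infty\max\{0,\zeta-\theta-2t\}\,dt=(\zeta-\theta)^2/4. \qquad ∎$$

### 3.2 Labels and certificates

Every block contains $B+2$ *main agents*, named $\star,0,1,\dots,B$. For each *scenario* $t\in\{0,\dots,N-1\}$, let $\mathcal F_t$ consist of all singletons of the block, together with the pair $\{0,t\}$ if $1\le t\le B$. A *label* $a_j$ for block $j$ selects a set $a_j(t)\in\mathcal F_t$ for every $t$. Its value is $\mathrm{val}(a_j)=\sum_t v(a_j(t))$.

A label distributes $N+B$ *tickets*:

- For $0\le t<N$, ticket $t$ is held by the first agent of $a_j(t)$. It is *plain* if $t\notin[B]$.
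- For $t\in[B]$, ticket $N+t-1$ is held by the second agent of $a_j(t)$ if there is one, and by nobody otherwise.

There are $N-B$ plain tickets. The values of the holders, summed over all tickets, equal $\mathrm{val}(a_j)$.

An instance is determined by $\lambda$ and two arbitrary circuits. The *hash* $H$ maps label vectors $a=(a_1,\dots,a_d)$, in a fixed binary encoding, to seeds. The *lock* $\Lambda$ maps seeds to $\{0,1\}$. Sets of main agents are *allowed* by certificates of two types.

- A **public certificate** is a tuple $(a,s,\tau,X)$, where $s\in[m]$, $\tau\in\mathbb Z_Q$, and $X$ is a set of $\varepsilon d$ blocks. Its seed is $\sigma=H(a)$. It allows all agents in the blocks of $X$. In every other block $j=(g,i)$ that is open under $(\sigma,s)$, it allows the holder of ticket $z_j=(\Gamma(\sigma)_i+\tau)\bmod(N+B)$.
- A **secret certificate** is a tuple $(a,\sigma,\tau,X)$, where $\Lambda(\sigma)=1$, $\tau\in\mathbb Z_Q$, and $X$ is a set of $\varepsilon^2d$ blocks. It allows all agents in the blocks of $X$. In every other block $j=(g,i)$, it allows the set $a_j(t_j)$, where $t_j=(\Gamma(\sigma)_i+\tau)\bmod N$.

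The blocks in $X$ are called *exempt*. They let us absorb errors on a small fraction of the blocks even when the values are very uneven.

### 3.3 From certificates to packing constraints

A packing constraint cannot force a solution to contain a certificate. We therefore add agents, called *checkers*, who can be served in large numbers only if it does. Let $n=(B+2)d$ be the number of main agents, so that $\theta n=\varepsilon^3d$.

**Lemma 3.3.** *From $(1^\lambda,H,\Lambda)$ one can compute in polynomial time constraints $(A,C,b)$, with $A$ a 0/1 matrix, whose agents are the main agents and $R$ groups of $P$ checkers, such that:*

*(a) Given at most $\theta RP$ checkers, one can efficiently compute a solution serving exactly them and all main agents.*

*(b) Given a public certificate and $P'$ checkers from every group, one can efficiently compute a solution serving exactly these checkers and the allowed agents. The same holds for a secret certificate and the set of all checkers. We call these solutions certified.*

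*(c) From any solution serving more than $\theta RP$ checkers, one can efficiently extract a certificate that allows all but at most $\varepsilon^3d$ of the served main agents. If this certificate is public, then the solution serves at most $P'$ checkers of each group.*

*Proof.* Treat each type of certificate separately, and write its certificates as strings of a fixed length. Encode a certificate by the binary code of Lemma 3.1 with $\delta=1/10$, obtaining $k'$ bits. Its *record* consists of $n$ copies of this codeword, followed by $k'$ copies of the indicator vector of the allowed set. The two halves have equal length.

Records can be recognized in polynomial time by decoding and checking. Apply Theorem 2.5 with $\delta=\theta/2$ to a circuit that recognizes them. By repeating the two lists of tests, we may assume that both have the same length $R$. Associate one group of checkers with each position in the list.

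Each variable belongs to one of three *modes*: free, public or secret. To say that two variables *conflict* means that their sum is constrained to be at most 1. Any two variables of different modes conflict.

- In the free mode, every agent has one variable, and the checkers' variables sum to at most $\lfloor\theta RP\rfloor$.
- In each of the other two modes, a main agent has one variable. A checker has one variable for every accepting assignment to the bits read by its test. Two checker variables conflict if their assignments disagree on a bit. A main agent's variable conflicts with every assignment that sets a copy of its indicator bit to 0.
- In the public mode, additionally, the variables of each group sum to at most $P'$.

Part (a) is immediate. For (b), compute the record and its proof, and give every selected checker the assignment that its test reads.

A solution as in (c) uses the public or the secret mode, and it serves checkers from more than $\theta R$ groups. Combine the assignments of its checker variables, and set all copies of the indicator bits of served main agents to 1. The conflicts ensure that this is consistent. Set the remaining bits to 0. The resulting pair $(z,\pi)$ passes more than a $\theta$ fraction of the tests, so $z$ is within distance $\theta/2$ of a record.

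Each half of $z$ is then within distance $\theta$ of the corresponding half of that record. In particular, some copy of the codeword has at most a $\theta\le1/10$ fraction of errors. We list-decode all copies, and so find a certificate whose record is within distance $\theta/2$ of $z$. A served agent that this certificate does not allow causes a disagreement in all $k'$ copies of its bit. There are therefore at most $\theta n$ such agents. ∎

Finally, append all-zero rows to $A$, with right-hand sides in $\{1,2\}$ that spell out $(1^\lambda,H,\Lambda)$. The problem $\Pi$ consists of all resulting programs, for $\lambda$ large enough for Lemma 3.2, with arbitrary nonnegative rational values. Membership in $\Pi$ is decided by reading the description and rebuilding the constraints. No promise on $H$ or $\Lambda$ is involved.

## 4 The Approximation Algorithm

This section proves the first part of Theorem 1.1, which needs no assumption. Put $\alpha_1=(1+2\varepsilon)\alpha_0$. Consider the following range of lotteries, which does not depend on $v$.

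- A *free option* is a solution from Lemma 3.3(a).
- A *public option* fixes $a$, $X$, and $P'$ checkers per group. It outputs the certified solution of $(a,s,\tau,X)$ for independent uniform $s$ and $\tau$.
- A *secret option* outputs a fixed certified secret solution with probability $1/\alpha_1$, and the empty solution otherwise.

Let $w_j$ be the total value of block $j$, and define

$$\mu_j(t)=\max_{S\in\mathcal F_t}v(S),\qquad K_j=\mathbb E_t\,\mu_j(t),\qquad \Phi(f)=\max_{|X|=\varepsilon d}\Big(\sum_{j\in X}w_j+\sum_{j\notin X}f_j\Big).$$

Let $\Psi$ be the total value of the best $P'$ checkers of every group. All checkers together are worth at most $\alpha_0\Psi$.

In a public option, a block is open with probability $1-1/m$, and its ticket is uniform and independent of this event, whatever $H(a)$ is. A non-exempt block thus contributes $\mathrm{val}(a_j)/(\alpha_0N)$ in expectation. Hence the best public option is found by optimizing each label separately and sorting, and its expected value is

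$$L=\Psi+\Phi(K/\alpha_0).$$

To search for seeds, let $X_0$ consist of the $\varepsilon d$ blocks of largest $w_j$. Let $T$ be their total value, and let $w^*=\max_{j\notin X_0}w_j$. Then $w^*\le T/(\varepsilon d)$. If $w^*>0$, define for each $\tau\in\mathbb Z_Q$

$$\varphi^\tau_i(z)=\frac1{w^*}\,\mathbb E_g\Big[\mathbf 1[(g,i)\notin X_0]\,\big(\mu_{(g,i)}((z+\tau)\bmod N)-K_{(g,i)}\big)\Big].$$

These functions have mean zero and take values in $[-1,1]$.

---

**Algorithm 1** BestLottery

**Input:** An instance of $\Pi$

**Output:** A lottery over feasible solutions

1. Compute the best free option and the best public option.
2. If $w^*>0$, list seeds by applying Lemma 3.1(b) to $\varphi^\tau$ for every $\tau$.
3. For each listed $\sigma$ with $\Lambda(\sigma)=1$, compute the best secret option with seed $\sigma$, by trying every $\tau$, optimizing the labels and sorting.
4. **Return** the computed option of largest expected value.

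---

**Theorem 4.1.** *BestLottery runs in deterministic polynomial time, is maximal in distributional range, and has ratio $\alpha$ on $\Pi$.*

*Proof.* The running time follows from Lemmas 3.1 and 3.3. The rest follows from three claims. We will use the inequality $\Phi(K)\le\alpha_0\Phi(K/\alpha_0)$.

**Claim I:** *A certified public solution has value at most $\alpha_0L$.* It serves at most one agent in each non-exempt block $j$. That agent is worth at most $K_j$, since every $\mathcal F_t$ contains all singletons. The total is at most $\Psi+\Phi(K)\le\alpha_0L$.

**Claim II:** *A certified secret solution whose seed is not listed has value at most $\alpha_1L$.* For such a seed,

$$\sum_{j\notin X_0}\mu_j(t_j)\le\sum_{j\notin X_0}K_j+\theta dw^*.$$

This also holds if $w^*=0$. The exempt blocks outside $X_0$ add at most $\varepsilon^2dw^*$. The main agents therefore contribute at most

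$$T+\sum_{j\notin X_0}K_j+(\theta+\varepsilon^2)dw^*\le\Phi(K)+2\varepsilon T\le(1+2\varepsilon)\Phi(K).$$

The checkers contribute at most $\alpha_0\Psi$, and the claim follows.

**Claim III:** *A solution serving more than $\theta RP$ checkers has value at most $1+\varepsilon$ times that of some certified solution.* Extract a certificate, with exempt set $X$. Let $Y$ be the set of blocks that contain a served agent who is not allowed. Then $|Y|\le\varepsilon^3d\le\varepsilon|X|$. Let $f_j\le w_j$ be the value that the certificate would allow in block $j$ if $j$ were not exempt. The served main agents are worth at most

$$\sum_jf_j+\sum_{j\in X\cup Y}(w_j-f_j).$$

Replace $X$ by the $|X|$ blocks of $X\cup Y$ with the largest $w_j-f_j$. This leaves the seed unchanged and retains a $1/(1+\varepsilon)$ fraction of the second sum. By Lemma 3.3, the served checkers can all be kept.

By Claim II, no secret option with an unlisted seed is better than the best public option. The algorithm therefore maximizes over the whole range. Let $V$ be the value it obtains. Every certified solution is worth at most $\alpha_1V$, by Claim I and the definition of secret options. A solution serving at most $\theta RP$ checkers is dominated by a free option. Claim III now gives $\mathrm{OPT}\le(1+\varepsilon)\alpha_1V\le\alpha V$. ∎

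**Corollary 4.2.** *$\Pi$ has a polynomial-time truthful-in-expectation mechanism and a deterministic polynomial-time algorithm, both with ratio $\alpha$.*

*Proof.* Add VCG payments for the former. For the latter, output the best of the at most $mQ$ outcomes of the returned lottery. ∎

## 5 The Lower Bound for Monotone Algorithms

This section proves the second part of Theorem 1.1. Subsection 5.1 contains an unconditional inequality, and Subsection 5.2 shows that an efficient monotone algorithm of ratio $\beta$ would violate it.

### 5.1 A rigidity lemma

For a function $U$ on $[B]^d$, let $\mathrm{Av}_jU$ be its average over the $j$-th coordinate, with the other coordinates fixed. The lemma says that if changing a typical coordinate $j$ moves $U$ to a nearly orthogonal position, then the measurement $\langle g_j,U\rangle$ cannot be predicted from the other coordinates.

**Lemma 5.1.** *Let $U$ map $[B]^d$ to the unit ball of a Euclidean space. Suppose that $g_1,\dots,g_d$ satisfy $\mathbb E_j\langle g_j,w\rangle^4\le3\|w\|^4$ for every $w$. Then, for uniform $\omega\in[B]^d$,*

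$$\mathbb E_{j,\omega}\langle g_j,\mathrm{Av}_jU(\omega)\rangle^2\le\Big(3\,\mathbb E_{j,\omega}\|\mathrm{Av}_jU(\omega)\|^2\Big)^{1/2}.$$

*Proof.* Let $\psi_0=1,\psi_1,\dots,\psi_{B-1}$ be an orthonormal basis of the real functions on $[B]$. Expand

$$U(\omega)=\sum_\nu\widehat U_\nu\prod_j\psi_{\nu_j}(\omega_j).$$

Then $\sum_\nu\|\widehat U_\nu\|^2\le1$, and $\mathrm{Av}_j$ retains exactly the terms with $\nu_j=0$. Let $\zeta_\nu$ be the fraction of zero coordinates of $\nu$. By Parseval's identity and Cauchy–Schwarz over $j$, the left side of the lemma equals

$$\sum_\nu\mathbb E_j\big[\mathbf 1[\nu_j=0]\,\langle g_j,\widehat U_\nu\rangle^2\big]\le\sum_\nu\sqrt{3\zeta_\nu}\,\|\widehat U_\nu\|^2 .$$

By Cauchy–Schwarz over $\nu$, this is at most $\big(3\sum_\nu\zeta_\nu\|\widehat U_\nu\|^2\big)^{1/2}$. Finally, $\sum_\nu\zeta_\nu\|\widehat U_\nu\|^2=\mathbb E_{j,\omega}\|\mathrm{Av}_jU(\omega)\|^2$. ∎

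### 5.2 The hard instances

**Theorem 5.2.** *Under Assumption 2.2, no polynomial-time monotone algorithm, deterministic or randomized, has ratio $\beta$ on $\Pi$.*

*Proof.* Suppose that $\mathcal M$ is such an algorithm. Throughout the proof, $O(\cdot)$ hides factors bounded by a fixed polynomial in $B$, independent of $\varepsilon$ and $\kappa$. We take $\kappa$ so large that all negligible probabilities below are at most $\varepsilon$.

**The distribution.** Let $\lambda=\lambda(\kappa)$. Draw $H$ as in Assumption 2.2, for a size bound $S$ specified in Claim I. Draw a uniform seed $\sigma^*$, and let $\Lambda$ accept the preimages of $F(\sigma^*)$, where $F$ is a one-way function. The circuit $\Lambda$ is built from $F(\sigma^*)$ alone.

Draw $\omega\in[B]^d$ uniformly, and give the agents of block $j$ the values

$$v(\star)=2B+2\omega_j,\qquad v(0)=2B,\qquad v(t)=2t-1\quad(t\in[B]).$$

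These are integers between 1 and $4B$, so the main agents are worth at most $W=4B(B+2)d$ in total. Give each checker the value $2W/(RP')$, so that $\Psi=2W$.

Block $j$ has a unique best label. It selects $\{0,t\}$ for $\omega_j<t\le B$, and $\{\star\}$ in every other scenario. Its value is $NK_j$, and every other label has value at most $NK_j-1$. Different values of $\omega_j$ have different best labels.

Let $\bar K=\mathbb E\,K_j$ and $V^*=2W+d\bar K/\alpha_0$. Take the secret certificates with seed $\sigma^*$ and the best labels, and average over $\tau$. This gives $\mathrm{OPT}\ge2\alpha_0W+\sum_jK_j$. The value $\mathrm{ALG}$ obtained by $\mathcal M$ therefore satisfies

$$\mathbb E\,\mathrm{ALG}\ge\frac{V^*}{1+5\varepsilon}\ge V^*-O(\varepsilon d).\tag{1}$$

**Regular runs.** Call a run of $\mathcal M$ *poor* if it serves at most $\theta RP$ checkers. From any other run, extract a certificate by Lemma 3.3(c).

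Suppose that this is a public certificate $(a,s,\tau,X)$, with seed $\sigma=H(a)$. Let $Z$ be the set of blocks whose label is not the best one. Let $h_j(z)$ be the value of the holder of ticket $z$ under $a_j$, or 0 if there is none. We define the ticket $z_j$ for all blocks by the formula of Section 3.2. The run is *regular* if the following hold, where (R1), (R2) and (R4) are required for every $g\in\mathcal G$, with $j=(g,i)$.

- **(R1)** $\mathbb E_i\big[h_j(z_j)-\mathrm{val}(a_j)/(N+B)\big]\le4B\theta$.
- **(R2)** $\mathbb E_i\big[\mathbf 1[\omega_j=1]\big(\mathbf 1[z_j\text{ is plain}]-\frac{N-B}{N+B}\big)\big]\ge-\theta$.
- **(R3)** $|\mathbb E_j[\mathbf 1_Z(j)\,y_j]|\le\theta$.
- **(R4)** $\mathbb E_iK_j\le\bar K+\theta$ and $\Pr_i[\omega_j=1]\ge1/B-\theta$.

**Claim I:** *Except with negligible probability, a run is poor or regular.*

A secret certificate contains a preimage of $F(\sigma^*)$. Since the experiment can be simulated given $F(\sigma^*)$, such a certificate is extracted with negligible probability. Condition (R4) fails with negligible probability, by Hoeffding's inequality and a union bound over $\mathcal G$.

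Given $\omega$ and $a$, we can list all seeds that would violate one of (R1)–(R3) for some $s$ and $\tau$, *without using $H$*. For (R1) and (R2), apply Lemma 3.1(b) for each $g$ and $\tau$. The bracketed expressions are mean-zero functions of the code symbol, bounded by $4B$ and by 1, respectively.

For (R3), fix $s$ and let

$$w=\mathbb E_j\big[\mathbf 1_Z(j)\,g_j^{\mathsf T}(e_s-\tfrac1m\mathbf 1)\big].$$

The average in (R3) equals $\langle w,u(\sigma)\rangle$. Lemma 3.2(a) and Cauchy–Schwarz give $\langle w,u\rangle\le1$ for every unit vector $u$, so $\|w\|\le1$. Apply Lemma 3.1(b) to the binary code, with $\varphi_i(z)=\sqrt{k_0}\,w_i(-1)^z$.

For fixed $\omega$, the combined list is thus computed from $a$ by a circuit whose size is bounded by a polynomial $S(\kappa)$ that does not depend on $H$. This is the bound that we use to choose the hash family.

Suppose that $H(a)$ belongs to the list with non-negligible probability. Since $\omega$ is independent of $H$, we can fix $\omega$ and a position in the list, losing only a polynomial factor. The entry in that position is a fixed circuit $f(a)$ of size at most $S$. Running $\mathcal M$ and extracting $a$ then contradicts correlation intractability. This proves the claim.

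In a regular run, let $J$ be the set of open blocks. Let $D\subseteq J$ consist of the blocks in which ticket $z_j$ has a holder who is not served. In all other runs, set $J=D=Z=\emptyset$.

**Claim II:** *A run is regular with probability $1-O(\varepsilon)$. Moreover, $\mathbb E|D|+\mathbb E|Z\cap J|=O(\varepsilon d)$ and $\mathbb E|Z|=O(\varepsilon^{1/4}d)$.*

A poor run has value at most $W+2\theta\alpha_0W\le\frac32W\le V^*-d$. In a regular run, the checkers contribute at most $2W$. Exempt blocks and served agents who are not allowed contribute $O(\varepsilon d)$. The remaining served agents contribute at most $\sum_{j\in J}h_j(z_j)-|D|$.

The set $J$ is a union of sets $\{g\}\times[k]$, and $|J|\le(1-1/m+\theta)d$. By (R1) and (R4),

$$\sum_{j\in J}h_j(z_j)\le\frac{N|J|\bar K-|Z\cap J|}{N+B}+O(\varepsilon d)\le\frac{d\bar K}{\alpha_0}-\frac{|Z\cap J|}{N+B}+O(\varepsilon d).$$

Hence a regular run satisfies

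$$\mathrm{ALG}\le V^*-|D|-\frac{|Z\cap J|}{N+B}+O(\varepsilon d).$$

Runs that are neither poor nor regular have negligible probability and value $O(d)$. Comparing with (1) proves all assertions except the last.

For the last one, we must also control the labels of closed blocks, which do not affect the value. Since $y_j\le0$ on closed blocks, (R3) and $\mathbb E_jy_j^2\le1$ imply that a regular run has

$$\mathbb E_j[\mathbf 1_{Z\setminus J}\,|y_j|]=\mathbb E_j[\mathbf 1_{Z\cap J}\,y_j]-\mathbb E_j[\mathbf 1_Z\,y_j]\le\sqrt{|Z\cap J|/d}+\theta .$$

Lemma 3.2(d) gives

$$\frac{|Z\setminus J|}{d}\le\theta+2\Big(\sqrt{|Z\cap J|/d}+\theta\Big)^{1/2}.$$

Taking expectations and applying Jensen's inequality proves the claim.

For fixed $H$, $\Lambda$ and coins of $\mathcal M$, a run is determined by $\omega$. Define $U(\omega)=U(\sigma,s)$ if the run is regular, and $U(\omega)=0$ otherwise. In both cases write $y_j=\langle g_j,U(\omega)\rangle$. From now on, probabilities and expectations also range over a uniform block $j$.

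**Claim III:** $\mathbb E\|\mathrm{Av}_jU\|^2\le1/B+O(\varepsilon^{1/4})$.

Obtain $\omega'$ from $\omega$ by resampling coordinate $j$, keeping $H$, $\Lambda$ and the coins. The left side equals $\mathbb E\langle U(\omega),U(\omega')\rangle$. By Claim II, except with probability $1/B+O(\varepsilon^{1/4})$, both runs are regular, both give block $j$ its best label, and $\omega_j\ne\omega'_j$. In that case the two label vectors differ.

The two runs can be sampled efficiently given $H$. By collision resistance, they have different label vectors and equal seeds only with negligible probability. For different seeds the inner product is at most $2\theta$, by Lemma 3.2(b), and it is always at most 1. This proves the claim.

Let $\chi_j$ indicate that $\mathcal M$ serves agent $\star$ of block $j$ when $\omega_j$ is replaced by 1. Note that $\chi_j$ does not depend on $\omega_j$. The next claim is the only place where monotonicity is used.

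**Claim IV:** $\mathbb E[\chi_jy_j]\ge\frac1{4m^2}-\sqrt{2/B+O(\varepsilon)}-O(\varepsilon)$.

Agent $\star$ is served whenever $j\in J\setminus(Z\cup D)$ and $z_j$ is plain. Note that $(N-B)/(N+B)\ge1-2/B$. By (R2), (R4) and Lemma 3.2(c), in a regular run the blocks with $j\in J$, $\omega_j=1$ and a plain ticket form a fraction at least

$$\Big(1-\frac1m\Big)\frac1B\Big(1-\frac2B\Big)-O(\varepsilon).$$

Using Claim II and dividing by $\Pr[\omega_j=1]=1/B$, we obtain

$$\Pr[\chi_j=1]\ge1-\frac1m-\frac2B-O(\varepsilon).$$

By monotonicity, $\chi_j=1$ implies that $\star$ is also served at the actual value of $\omega_j$. If in addition $j\notin J$, then the run is not regular, or $j$ is exempt, or $\star$ is served without being allowed. Hence $\Pr[\chi_j=1,\ j\notin J]=O(\varepsilon)$. Since $\Pr[j\in J]\le1-1/m+\theta$,

$$\Pr[\chi_j\ne\mathbf 1_J(j)]=\Pr[j\in J]-\Pr[\chi_j=1]+2\Pr[\chi_j=1,\ j\notin J]\le\frac2B+O(\varepsilon).$$

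In a regular run, parts (a), (c) and (d) of Lemma 3.2 give

$$\mathbb E_j[\mathbf 1_J(j)\,y_j]=\mathbb E_j\big[\mathbf 1[j\notin J]\,|y_j|\big]\ge\frac{(1/m-2\theta)^2}4 .$$

Thus $\mathbb E[\mathbf 1_J(j)\,y_j]\ge1/(4m^2)-O(\varepsilon)$. By Cauchy–Schwarz, replacing $\mathbf 1_J(j)$ by $\chi_j$ changes this expectation by at most $\sqrt{2/B+O(\varepsilon)}$. This proves the claim.

**Combining the claims.** The hidden factors are bounded by a fixed polynomial in $B$, and $\varepsilon\le B^{-c}$. We can therefore choose the absolute constant $c$ so that every $O(\cdot)$ term in Claims III and IV is at most $1/B$. Since $B=(10m^2)^4$, Claim IV gives

$$\mathbb E[\chi_jy_j]\ge\frac1{4m^2}-\sqrt{\frac3B}-\frac1B>\frac{0.24}{m^2}.$$

On the other hand, $\chi_j$ does not depend on $\omega_j$, so

$$\mathbb E[\chi_jy_j]=\mathbb E\big[\chi_j\langle g_j,\mathrm{Av}_jU\rangle\big]\le\big(\mathbb E\langle g_j,\mathrm{Av}_jU\rangle^2\big)^{1/2}.$$

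Apply Lemma 5.1 for each fixing of $H$, $\Lambda$ and the coins, and then Jensen's inequality and Claim III. This yields

$$\mathbb E[\chi_jy_j]\le\big(3\,\mathbb E\|\mathrm{Av}_jU\|^2\big)^{1/4}\le\Big(\frac6B\Big)^{1/4}<\frac{0.16}{m^2},$$

a contradiction. ∎

Corollary 4.2 and Theorems 5.2 and 2.3 together prove Theorem 1.1.

### 5.3 What remains open?

The proof needs the algorithm to choose the best label in almost every block, which is why the gap is small. We do not know whether efficient monotone algorithms can be forced to lose an unbounded factor on these programs. We also do not know whether a gap exists without choices, which our checkers use in an essential way, or for a classical packing problem, or under the sole assumption that P ≠ NP.
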